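\documentclass[draftcls,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\N}{\mathcal N}

\begin{document}

\title{\LARGE\bf Minimum Cost Input/Output Design for Linear Structural
Systems with Per-State Costs: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that each of the $n$ states of a linear structural system has a
nonnegative actuation cost, which does not depend on the input used. Pequito,
Kar and Aguiar showed that $\mathcal O(n^3)$ operations suffice to find a
cheapest input matrix that ensures structural controllability, and also a
cheapest one among the sparsest such matrices. We give a short proof of both
results from Lin's controllability criterion and the Hungarian method. We weight
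each edge between states by the cost that it saves, so that both solutions
appear as iterates of one run of the Hungarian method. The same run gives a
cheapest placement for every attainable number of actuated states. Output design
follows by duality.
\end{abstract}

\section{Introduction}

Actuators have a price, and in a large system the designer often knows only
which states interact, and not how strongly. This leads to the following model.
The dynamics are $\dot x=Ax+Bu$ with $x\in\mathbb R^n$, and binary matrices
$\bar A$ and $\bar B$ mark the entries of $A$ and $B$ that are free parameters,
all other entries being zero. The pair $(\bar A,\bar B)$ is \emph{structurally
controllable} if some choice of the parameters makes $(A,B)$ controllable.
Pequito, Kar and Aguiar \cite{PKA} studied two ways of choosing $\bar B$.

\subsection*{\underline{Problem Statement}}

Let $\bar A\in\{0,1\}^{n\times n}$, and let $c_i\in[0,\infty]$ be the cost of
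actuating the state $x_i$. For $\bar B\in\{0,1\}^{n\times n}$, let
$\|\bar B\|_0$ be the number of nonzero entries, and let
\[
\|\bar B\|_c=\sum_{(i,j):\ \bar B_{ij}=1}c_i .
\]
Call $\bar B$ \emph{admissible} if $(\bar A,\bar B)$ is structurally
controllable. The identity matrix is always admissible.

\begin{itemize}
\item[$\mathcal P_1$] Minimize $\|\bar B\|_c$ over the admissible matrices with
the smallest value of $\|\bar B\|_0$.
\item[$\mathcal P_2$] Minimize $\|\bar B\|_c$ over all admissible matrices.
\end{itemize}

\begin{remark}
Since $(A,C)$ is observable exactly when $(A^T,C^T)$ is controllable,
transposition turns the analogous sensor placement problems into $\mathcal P_1$
and $\mathcal P_2$.\hfill$\diamond$
\end{remark}

The main result of \cite{PKA} (Theorems 2 and 3 there) is that both problems can
be solved in $\mathcal O(n^3)$ operations. That proof first computes the least
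number $p$ of actuated states by the algorithm of \cite{Framework}. It then adds
$p$ slack vertices to the bipartite graph of $\bar A$, in a different way for
each problem. The analysis rests on a sequence of lemmas about maximum matchings
and on a characterization of the admissible matrices from \cite{Framework}.

Several other approaches are known. For unit costs, Olshevsky \cite{Olshevsky}
gave a faster algorithm that also allows forbidden states, and Assadi et al.\
\cite{Assadi} gave a reduction to maximum bipartite matching. Clark et al.\
\cite{Clark} cast minimum size input selection as matroid intersection on the
states that are \emph{not} actuated. For prescribed input patterns, Moothedath
et al.\ \cite{Moothedath} used a flow network with a node for each source
component. Zhang et al.\ \cite{Zhang} used total unimodularity to solve a wider
class of weighted problems, including ones with a cardinality bound, by linear
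programming. The shortest earlier argument that we know is due to Wang and Dong
\cite[proof of Theorem 4.5]{WangDong}, who observe that $\mathcal P_2$ is a
weighted matroid intersection problem. This leaves the work to the general
algorithm for that problem, and the conclusion drawn there is polynomial time.
They also solve a unit cost variant by a maximum flow through the non-actuated
states \cite[Section 3.1]{WangDong}.

The contribution of this paper is a proof of the cubic bound, for both problems
at once, that consists of a counting identity and the exchange of one edge. It
needs no advance computation of $p$, no structure theory of maximum matchings,
and no matroids, capacitated flows or linear programs. Two ingredients are
borrowed. The slack vertex attached to each source component comes from
\cite[Algorithm 1]{PKA}, and optimizing over the non-actuated states is the
viewpoint of \cite{Clark,WangDong}. The simplification comes from moving the
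costs off the slack edges and onto the edges between states, where they become
savings. An actuated state can then be left unmatched, and all the other slack
vertices of \cite{PKA} can be dropped.

Section~\ref{sec:prelim} states the classical results that we use.
Section~\ref{sec:main} gives the proof, followed by a separate check of the two
original algorithms of \cite{PKA}. Section~\ref{sec:example} contains an
example, and Section~\ref{sec:end} concludes.

\section{Preliminaries and Terminology}\label{sec:prelim}

The \emph{state digraph} has vertex set $\X=\{x_1,\dots,x_n\}$ and a \emph{state
edge} $(x_j,x_i)$ whenever $\bar A_{ij}=1$. Its \emph{source components}
$\N_1,\dots,\N_\beta$, called non-top linked SCCs in \cite{PKA}, are the
strongly connected components that no state edge enters from outside. They are
disjoint, every state is reachable from at least one of them, and they can be
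found in $\mathcal O(n^2)$ operations \cite{Tarjan}. A matrix $\bar B$ adds
input vertices $u_j$, with an edge $(u_j,x_i)$ whenever $\bar B_{ij}=1$.

We also read these edges as a bipartite graph, with tails on the left and heads
on the right, so that each state has a left and a right copy. A \emph{matching}
is a set of edges with distinct tails and distinct heads. It \emph{covers} the
states that are its heads. We use Lin's criterion in the following standard form
(see also \cite[Theorems 3.1 and 3.2]{Olshevsky}).

\begin{theorem}[Lin's criterion \cite{Lin,ShieldsPearson}]\label{thm:lin}
The pair $(\bar A,\bar B)$ is structurally controllable if and only if every
state is reachable from an input vertex and some matching of state and input
edges covers all the states.\hfill$\diamond$
\end{theorem}

In a weighted graph, a matching is \emph{extreme} if no matching with the same
number of edges is heavier. The Hungarian method grows such a matching one edge
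at a time. Throughout, an arithmetic operation or a comparison counts as one
operation.

\begin{theorem}[Hungarian method]\label{thm:hungarian}
Given a bipartite graph with $N$ vertices and real edge weights, the Hungarian
method finds in $\mathcal O(N^3)$ operations extreme matchings
$M_0,M_1,\dots,M_\nu$, where $|M_t|=t$ and $\nu$ is the largest size of a
matching \cite[Section 17.2]{Schrijver}.\hfill$\diamond$
\end{theorem}

As usual (cf.\ \cite[Section 2]{Olshevsky}), we pass from matrices to sets of
states. For $\Theta\subseteq\X$, put $c(\Theta)=\sum_{x_i\in\Theta}c_i$, and let
$\mathbb I_\Theta$ be the diagonal binary matrix that gives each state of
$\Theta$ its own input. Call $\Theta$ \emph{feasible} if
\begin{itemize}
\item[(a)] $\Theta$ meets every source component, and
\item[(b)] some matching of state edges covers exactly $\X\setminus\Theta$.
\end{itemize}
If $\Theta$ is feasible, then $\mathbb I_\Theta$ is admissible by
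Theorem~\ref{thm:lin}: (a) gives reachability, and the input edges complete the
matching in (b). Conversely, let $\bar B$ be admissible, and let $\Theta$ be the
set of states that receive an input edge. A source component can be entered only
by an input edge, and a state outside $\Theta$ can be covered only by a state
edge. So $\Theta$ is feasible by Theorem~\ref{thm:lin}, and clearly
$|\Theta|\le\|\bar B\|_0$ and $c(\Theta)\le\|\bar B\|_c$.

It follows that $\mathbb I_\Theta$ solves $\mathcal P_1$ if $\Theta$ is cheapest
among the smallest feasible sets, and solves $\mathcal P_2$ if $\Theta$ is
cheapest among all feasible sets.

\section{Main Results}\label{sec:main}

We first encode the feasible sets as matchings in one weighted graph
(Lemma~\ref{lem:encode}), and show that the Hungarian method produces matchings
of the required kind (Lemma~\ref{lem:exchange}). Algorithm~\ref{alg} and
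Theorem~\ref{thm:main} then solve both problems.

\subsection{Intermediate Results}

Assume for now that all costs are finite, and let $L=1+\max_i c_i$. Form a
bipartite graph $\mathcal G$ from the state edges by adding left vertices
$s_1,\dots,s_\beta$, called \emph{slacks}, and an edge $(s_k,x_i)$ for each
$x_i\in\N_k$. Give the edges the weights
\[
w(x_j,x_i)=c_i,\qquad w(s_k,x_i)=L .
\]
A matching $M$ of $\mathcal G$ is \emph{full} if it uses all $\beta$ slacks. Let
$\Theta(M)$ be the set of states that are not covered by a state edge of $M$.

\begin{lemma}\label{lem:encode}
The feasible sets are exactly the sets $\Theta(M)$ with $M$ full. Every full
matching $M$ satisfies
\begin{equation}\label{eq:identity}
|M|+|\Theta(M)|=\beta+n,\qquad w(M)+c(\Theta(M))=\beta L+c(\X).
\end{equation}
\hfill$\diamond$
\end{lemma}

\begin{IEEEproof}
If $M$ is full, then $\Theta(M)$ satisfies (b) by definition, and satisfies (a)
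because it contains the partner of each $s_k$. Conversely, if $\Theta$ is
feasible, add to the matching in (b) one edge from each $s_k$ to a state of
$\Theta\cap\N_k$. This gives a full matching $M$ with $\Theta(M)=\Theta$.
Finally, a full matching consists of $\beta$ edges of weight $L$ and one edge of
weight $c_i$ for each $x_i\notin\Theta(M)$, which gives \eqref{eq:identity}.
\end{IEEEproof}

\begin{lemma}\label{lem:exchange}
Every extreme matching $M$ of $\mathcal G$ with $|M|\ge\beta$ is
full.\hfill$\diamond$
\end{lemma}

\begin{IEEEproof}
Suppose that $M$ does not use $s_k$. Since $|M|\ge\beta$, it contains a state
edge. Take any $x\in\N_k$, and note that no other slack is adjacent to $x$.
Delete from $M$ the state edge that covers $x$, or any state edge if $x$ is
uncovered, and insert $(s_k,x)$. The result is a heavier matching of the same
size, a contradiction.
\end{IEEEproof}

\subsection{Solution to $\mathcal P_1$ and $\mathcal P_2$}

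\begin{algorithm}[H]
\caption{Solution to $\mathcal P_1$ and $\mathcal P_2$}\label{alg}
\textbf{Input:} $\bar A\in\{0,1\}^{n\times n}$ and $c\in[0,\infty]^n$.

\textbf{1.} Replace each infinite cost by $1$ plus the sum of the finite costs.

\textbf{2.} Build $\mathcal G$ and compute $M_0,\dots,M_\nu$ by the Hungarian
method.

\textbf{3.} Put $\Theta_t=\Theta(M_t)$ for $\beta\le t\le\nu$.

\textbf{Output:} For $\mathcal P_1$, the matrix $\mathbb I_{\Theta_\nu}$. For
$\mathcal P_2$, a matrix $\mathbb I_{\Theta_t}$ with $c(\Theta_t)$ smallest.
\end{algorithm}

\begin{theorem}\label{thm:main}
For every $\bar A\in\{0,1\}^{n\times n}$ and $c\in[0,\infty]^n$,
Algorithm~\ref{alg} solves $\mathcal P_1$ and $\mathcal P_2$ in
$\mathcal O(n^3)$ operations. Moreover, the list
$\Theta_\beta,\dots,\Theta_\nu$ consists of a cheapest feasible set of each size
for which a feasible set exists.\hfill$\diamond$
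\end{theorem}

\begin{IEEEproof}
Step 1 keeps the cost of every set of finite cost, and leaves every other set
more expensive than all of these. In any family of sets, a minimizer of the new
cost therefore minimizes the old one. So we may assume that the costs are
finite.

By Lemmas \ref{lem:encode} and \ref{lem:exchange}, each $M_t$ with $t\ge\beta$
is full and each $\Theta_t$ is feasible. Let $\Theta$ be any feasible set (one
exists, namely $\X$). Write $\Theta=\Theta(M)$ with $M$ full, and put $t=|M|$,
so that $\beta\le t\le\nu$. Since $|M_t|=|M|$ and $w(M_t)\ge w(M)$,
\eqref{eq:identity} gives
\[
|\Theta_t|=|\Theta|=\beta+n-t,\qquad c(\Theta_t)\le c(\Theta).
\]
This proves the claim about the list. Hence its smallest member $\Theta_\nu$
solves $\mathcal P_1$, and its cheapest member solves $\mathcal P_2$.

The graph $\mathcal G$ has at most $3n$ vertices, so the Hungarian method takes
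$\mathcal O(n^3)$ operations. Everything else takes $\mathcal O(n^2)$.
\end{IEEEproof}

\begin{remark}
In particular, either problem has a solution of finite cost if and only if the
matrix returned for it has finite original cost. The least size of a feasible
set, $p=\beta+n-\nu$, is obtained as a by-product.\hfill$\diamond$
\end{remark}

\subsection{The Original Algorithms}

The proof of the cubic bound is now complete. Since \cite{PKA} phrases its
theorems as the correctness of two particular algorithms, we also check these.
Nothing above depends on this subsection.

Both algorithms use slacks $s_1,\dots,s_p$, where $p\ge\beta$ by (a), and give
every state edge the same finite weight $\gamma$, larger than all finite costs.
Call $(s_k,x_i)$ \emph{regular} if $k>\beta$ or $x_i\in\N_k$, and give such an
edge the weight $c_i$. The algorithm for $\mathcal P_1$ has no other slack
edges. The algorithm for $\mathcal P_2$ also has every irregular edge
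$(s_k,x_i)$, with weight $c_i+c(z_k)$, where $z_k$ is a cheapest state of
$\N_k$.

For a matching $M$, let $\Omega(M)$ consist of the partners of the slacks,
together with $z_k$ whenever $s_k$ uses an irregular edge. Each algorithm
computes a lightest matching $M^*$ among those of maximum size. If $M^*$ has
finite weight and uses all $p$ slacks, it returns $\mathbb I_{\Omega(M^*)}$.
Otherwise it reports that no solution has finite cost. (In Step 4 of
\cite[Algorithm 2]{PKA}, the requirement that all slacks be used is implicit,
and we read the addition of $z_k$ as applying only to $k\le\beta$.)

\begin{proposition}
As stated above, the two algorithms solve $\mathcal P_1$ and $\mathcal P_2$,
respectively, or correctly report that no solution has finite cost, in
$\mathcal O(n^3)$ operations.\hfill$\diamond$
\end{proposition}

\begin{IEEEproof}
The running time follows from Theorem~\ref{thm:main}, which supplies $p$, and
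from Theorem~\ref{thm:hungarian}, applied after replacing infinite weights as in
Step 1 and changing signs.

Call a matching \emph{complete} if it covers $\X$ and uses all $p$ slacks. By
(a) and (b), a feasible set $\Theta$ of size $p$ gives a complete matching of
weight $(n-p)\gamma+c(\Theta)$ with no irregular edges. Thus $M^*$ covers $\X$.
Conversely, if $M$ is complete, then $\Omega(M)$ is feasible, it has size $p$ in
the first algorithm, and $(n-p)\gamma+c(\Omega(M))\le w(M)$. This settles the
case of an infinite optimum. Otherwise, let $\Theta$ be an optimal set. It
remains to show that $w(M^*)\le(n-p)\gamma+c(\Theta)$ and that $M^*$ uses all
the slacks.

For $\mathcal P_1$ the inequality has just been shown. For $\mathcal P_2$, the
matching in (b) has $n-|\Theta|\le n-p$ edges, and some matching of state edges
has $n-p$ edges. Augmenting paths, which uncover no state, therefore enlarge the
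former to $n-p$ state edges. The $p$ uncovered states form a set
$T\subseteq\Theta$. For $k\le\beta$, match $s_k$ into $T\cap\N_k$ whenever this
set is nonempty, and then match the remaining slacks to the rest of $T$. The
extra weight $c(z_k)$ arises only if $T$ misses $\N_k$. In that case
$\Theta\setminus T$ contains a state of $\N_k$, of cost at least $c(z_k)$. So
this complete matching weighs at most $(n-p)\gamma+c(\Theta)$.

Finally, choose distinct states $h_1,\dots,h_p\in\Theta$ with $h_k\in\N_k$ for
$k\le\beta$. If $M^*$ does not use $s_k$, replace the edge covering $h_k$ by
$(s_k,h_k)$. If this frees another slack, repeat with that slack. No inserted
edge is ever removed, so the process ends by removing a state edge. That last
step lowers the weight, because $c(h_k)<\gamma$ for all $k$. The earlier steps
do not raise it, because a regular edge is a lightest slack edge at its head.
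This contradicts the choice of $M^*$.
\end{IEEEproof}

\section{Illustrative Example}\label{sec:example}

Take three states with edges $(x_1,x_2)$, $(x_2,x_1)$, $(x_2,x_3)$ and costs
$c=(5,1,2)$. The only source component is $\{x_1,x_2\}$, and $L=6$. One run of
Algorithm~\ref{alg} gives
\[
\begin{array}{c|l|c|l|c}
t & M_t & w(M_t) & \Theta_t & c(\Theta_t)\\ \hline
1 & (s_1,x_2) & 6 & \{x_1,x_2,x_3\} & 8\\
2 & (s_1,x_2),\ (x_2,x_1) & 11 & \{x_2,x_3\} & 3\\
3 & (s_1,x_1),\ (x_1,x_2),\ (x_2,x_3) & 9 & \{x_1\} & 5
\end{array}
\]
In each row the weight and the cost add up to $14$, in agreement with
\eqref{eq:identity}. The last row solves $\mathcal P_1$ with one actuator, at
cost $5$. The second row solves $\mathcal P_2$ with two actuators, at cost $3$.

\section{Conclusions and Further Research}\label{sec:end}

Once the edges between states are weighted by the costs that they save,
$\mathcal P_1$ and $\mathcal P_2$ are solved by two iterates of the same run of
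the Hungarian method. The argument relies on costs that are additive and
attached to states, and on the freedom to give each state its own input. A
natural question is whether the prescribed input patterns that \cite{Zhang}
treats by linear programming admit an equally direct matching argument.

\end{document}
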